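# When Can an Additively Faithful DAG Be Read Causally?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The additively faithful directed acyclic graph (AFDAG) of a random vector depends only on its bivariate margins. Reading this graph causally therefore presupposes that some Bayesian network on the graph has those margins. We determine exactly which graphs guarantee such a network. For distributions with a density they are the *seeded* DAGs, a class recognizable in polynomial time that contains every DAG without v-structures. Every other DAG carries an additively faithful distribution with a positive density whose bivariate margins rule out all Bayesian networks on that DAG. For discrete distributions the answer is a strictly smaller class, which we also determine. The main construction shows that every distribution with a density has the same bivariate margins as one in which any two coordinates determine all the others.

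**Keywords:** additive conditional independence, additive faithfulness, Bayesian network, Chapman–Kolmogorov equation, marginal problem

## 1. Introduction

Lee, Liu, Li, and Zhao (2020) proposed to learn a causal graph by matching its d-separations with additive conditional independence (ACI) rather than conditional independence (CI). Their statistic, the normalized additive conditional covariance operator (NACCO), is built from covariances between functions of single variables. It therefore sees only the bivariate margins of the data. They caution that a causal interpretation of the resulting AFDAG may rest on assumptions that cannot be tested.

Sometimes, however, the bivariate margins themselves refute that interpretation. Let $X^1,X^2$ be independent fair signs, let $X^3=X^1X^2$, and let $X^4$ encode the pair $(X^1,X^2)$. Every d-separation of the DAG with edges $1\to4$, $2\to4$, $3\to4$ holds as an ACI, because the three parents are pairwise independent. But the margins involving $X^4$ force $X^3=X^1X^2$, whereas the DAG makes the parents mutually independent. No causal model on this graph has these margins.

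### 1.1. Our question and contributions

We ask: *for which DAGs $\mathsf G$ does every additively faithful distribution have the same bivariate margins as some Bayesian network on $\mathsf G$?* We call such a network a *realization*. It reproduces every NACCO, for every choice of kernel.

Theorem 12 answers the question for distributions with a density, and Theorem 13 answers it for discrete distributions. Both criteria are graphical. The table gives some cases.

| DAG | Always realizable, with a density | Always realizable, discrete |
|---|---|---|
| Polytree with all in-degrees at most 2 | yes | yes |
| Any other polytree | no | no |
| Diamond $1\to2\to4$, $1\to3\to4$ | no | no |
| Diamond with the extra edge $2\to3$ | yes | no |

The negative results use strictly positive, additively faithful distributions, and they exclude even singular realizations. The positive results use only the ACIs with at most one conditioning variable. They thus give a necessary and sufficient condition for an individual distribution to be realizable on these graphs.

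### 1.2. Related work

On a directed path, ACI amounts to the Chapman–Kolmogorov equations. These do not imply the Markov property (Feller, 1959), but Kolmogorov's classical construction gives a Markov chain with the same bivariate margins. Our theorems say how far this fact extends among DAGs.

Earlier comparisons of ACI and CI keep the joint distribution fixed. Li, Chun, and Zhao (2014) showed that ACI implies CI for Gaussian copulas, so an additively faithful Gaussian copula is its own realization. For undirected discrete models, Loh and Wainwright (2013) and Tao, Li, and Xue (2021) give conditions under which CI produces zeros in an inverse covariance operator. Budroni, Miklin, and Chaves (2016) give conditions under which a limited family of margins cannot distinguish causal structures. These works do not address whether additive faithfulness guarantees a realization.

Theorem 5 has several precursors. Completely dependent laws are dense among laws with given continuous univariate margins (Kimeldorf and Sampson, 1978; Vitale, 1990). A density bounded by one can be replaced by an indicator with the same margins (Gutmann et al., 1991). Gladkov, Kolesnikov, and Zimin (2020) study laws with prescribed bivariate margins, including a law with uniform margins that is supported on the graph of bitwise addition. Our proof combines the one-time pad (Shannon, 1949) with the device of hiding information in remote digits, which Shah and Peters (2020) used to approximate a distribution by conditionally independent ones. Here all bivariate margins must be preserved exactly.

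### 1.3. Organization of the paper

Section 2 defines realizations and the two classes of graphs. Section 3 constructs realizations, and Section 4 constructs distributions that have none. Section 5 states the characterizations, and Section 6 discusses them. The proofs are in the Appendix.

## 2. Realizations and seeded graphs

### 2.1. Additive conditional independence and bivariate margins

Let $X=(X^1,\dots,X^p)$ have law $P$. Let $\mathscr H_i$ be the space of centered square-integrable functions of $X^i$. Let $\mathscr H_{\mathsf S}$ be the closure of $\sum_{i\in\mathsf S}\mathscr H_i$, with orthogonal projection $\Pi_{\mathsf S}$. We use the $L_2$ form of ACI (Li, Chun, and Zhao, 2014):

$$X^i\perp\!\!\!\perp_A X^j\mid X^{\mathsf S}\iff E[(f-\Pi_{\mathsf S}f)(g-\Pi_{\mathsf S}g)]=0\quad\text{for all }f\in\mathscr H_i,\ g\in\mathscr H_j.$$

This relation depends only on the bivariate margins. For $\mathsf S=\emptyset$ it is independence. For $\mathsf S=\{c\}$ it is the Chapman–Kolmogorov equation

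$$E[f(X^i)g(X^j)]=E\big[E(f\mid X^c)\,E(g\mid X^c)\big]\quad\text{for all }f,g,\tag{1}$$

which is implied by $X^i\perp\!\!\!\perp X^j\mid X^c$.

Let $\mathsf G$ be a DAG on $\{1,\dots,p\}$, numbered so that parents precede children. We call $P$ *additively Markov* if every d-separation $(i,j\mid\mathsf S)$ is an ACI, and *additively faithful* if the converse also holds. We say that $P$ satisfies the *first-order conditions* if every d-separation with $|\mathsf S|\le1$ is an ACI.

A law is *Markov* if each $X^v$ is conditionally independent of its predecessors given $X^{\mathrm{pa}(v)}$. Equivalently, every d-separation between sets of vertices is a CI. This equivalence requires no density (Lauritzen et al., 1990).

**Definition 1** *A realization of $P$ on $\mathsf G$ is a law that is Markov with respect to $\mathsf G$ and has the same bivariate margins as $P$.*

By (1), the first-order conditions are necessary for a realization on any DAG.

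A *positive histogram* is a law on $[0,1)^p$ whose density is a positive constant on each cell of a product of finite partitions into intervals. The *histogram version* of a finitely valued vector $C$ assigns an interval on the $i$th axis to each value of $C^i$, and draws $X$ uniformly from the cell labeled by $C$.

### 2.2. Seeded DAGs

Let $\mathrm{src}(i)$ be the set of parentless ancestors of $i$, where a vertex counts as its own ancestor. Call $i$ and $j$ *related* if $\mathrm{src}(i)\cap\mathrm{src}(j)\ne\emptyset$. Distinct vertices are related exactly when they are joined by a *trek*, that is, a path without colliders.

We process the vertices in order and maintain a list of vertex sets called *blocks*. A vertex $v$ is accepted if one of the following rules applies.

- **(R0)** It has no parents. The list is unchanged.
- **(R1)** It has exactly one parent $a$. Open the block $\{a,v\}$.
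- **(R2)** It has exactly two parents $a,b$, and no vertex preceding $v$ is related to both. Open the block $\{a,b,v\}$.
- **(R3)** It has at least two parents, all in one existing block $L$. Replace $L$ by $L\cup\{v\}$.

The first two vertices of a block form its *seed*. An accepted vertex with at least two parents is a non-seed member of exactly one block.

**Definition 2** *$\mathsf G$ is seeded if every vertex is accepted. It is saturated if, in addition, $\mathrm{pa}(v)=L$ in every application of (R3).*

Theorems 12 and 13 will show that neither property depends on the topological numbering.

Write $A\perp B\mid c$ if $A\setminus\{c\}$ and $B\setminus\{c\}$ are disjoint and d-separated by $\{c\}$. A *piece* is a block or a single accepted vertex.

**Lemma 3** *As long as all vertices have been accepted, the following hold.*

*(a) If the block $L$ was opened at $w$, then $\mathrm{src}(i)\subseteq\mathrm{src}(w)$ for all $i\in L$.*

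*(b) For distinct pieces $L,M$ there is $c\in L$ with $L\perp M\mid c$. In particular, any common vertex of $L$ and $M$ equals $c$.*

*(c) If distinct accepted vertices $i,j$ are related and share no block, then $i\perp j\mid c$ for some $c\notin\{i,j\}$.*

The procedure can fail in only three ways.

**Lemma 4** *If $v$ is the first vertex not accepted, then one of the following holds.*

*(O1) $v$ has two related parents $a,b$ with $a\perp b\mid c$ for some vertex $c\notin\{a,b\}$.*

*(O2) $v$ has three distinct parents $a,b,c$ with $a\perp b\mid c$.*

*(O3) $\mathrm{pa}(v)=\{a,b\}$, and some $u<v$ has $\mathrm{pa}(u)=\{s,t\}$. Here $s$ is related to $a$, $t$ is related to $b$, $t\ne b$, and no vertex of $\{s,a\}$ is related to a vertex of $\{t,b\}$.*

Each case requires two nonadjacent parents of $v$, so every DAG without v-structures is seeded. In a polytree, the parents of $v$ lie in different components of the graph on its predecessors. Thus (R3) never applies, and (R2) applies whenever there are exactly two parents. A polytree is therefore seeded if and only if its in-degrees are at most two, and it is then saturated.

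## 3. Construction of realizations

### 3.1. Realizations within a block

A non-seed vertex has at least two parents in its block. The next theorem lets any two of them carry all the information in the block.

**Theorem 5** *Let $P$ have a density on $\mathbb R^n$. There is a law $Q$ with the same bivariate margins such that, for all distinct $a,b,v$, the variable $X^v$ is $Q$-almost surely a Borel function of $(X^a,X^b)$.*

The density assumption cannot simply be dropped; see Gladkov, Kolesnikov, and Zimin (2020, Example 2.18). For histograms we can avoid deterministic relations.

**Lemma 6** *Let $P$ be a positive histogram on $[0,1)^n$, and choose $a_v<b_v<v$ for each $v\ge3$. There is a positive histogram with the same bivariate margins under which each $X^v$, $v\ge3$, is conditionally independent of its predecessors given $(X^{a_v},X^{b_v})$.*

### 3.2. Joining the blocks

Write $P_L$ for the law of $X^L$.

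**Proposition 7** *Let $\mathsf G$ be seeded and let $P$ satisfy the first-order conditions. For each final block $L$, let $Q_L$ have the bivariate margins of $P_L$. Suppose that, under $Q_L$, each non-seed member is conditionally independent of the earlier members given its parents.*

*Generate each $X^v$ from its conditional law given its parents. Take this conditional law from $P$ if $v$ has at most one parent, and from $Q_L$ if $v$ is a non-seed member of $L$. The resulting law is a realization of $P$.*

## 4. Additively faithful distributions without a realization

We first give a way to verify the additive Markov property, and a way to upgrade it to additive faithfulness.

**Lemma 8** *Let $X$ be finitely valued. Suppose that for each $v$, and each $f$ in a spanning set of $\mathscr H_v$, there is $g\in\mathscr H_{\mathrm{pa}(v)}$ such that $f-g$ is orthogonal to $\mathscr H_j$ for all $j<v$. Then $X$ is additively Markov.*

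**Lemma 9** *Let $P^0$ be a strictly positive, additively Markov law on a product of finite sets, which may be singletons. Let $\lambda$ be a nondegenerate law on $\{0,1\}$, and let $\phi$ have mean zero and variance one under $\lambda$. There are correlation matrices $r$, arbitrarily close to the identity, for which*

$$P(c,d)=\prod_i\lambda(d^i)\,\Big[P^0(c)+\prod_iP^0_i(c^i)\sum_{k<l}r_{kl}\,\phi(d^k)\phi(d^l)\Big]\tag{2}$$

*is a strictly positive, additively faithful law for the variables $X^i=(C^i,D^i)$. Its histogram version is also additively faithful. In both versions $C$ has law $P^0$, and $E[h(C^j)\mid X^i]=E[h(C^j)\mid C^i]$ for all $h$.*

Each obstruction in Lemma 4 yields an inequality that the bivariate margins of a Bayesian network must obey. Additive faithfulness does not enforce these inequalities.

**Proposition 10** *If $\mathsf G$ is not seeded, there is a strictly positive law with at most eight values per coordinate such that both it and its histogram version are additively faithful, and neither has a realization.*

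Discrete variables have no remote digits to use, and a further obstruction appears.

**Proposition 11** *If $\mathsf G$ is seeded but not saturated, there is a strictly positive, additively faithful law with at most four values per coordinate that has no realization.*

## 5. Characterization of the graphs that guarantee a realization

**Theorem 12** *For a DAG $\mathsf G$, the following are equivalent.*

*(a) $\mathsf G$ is seeded.*

*(b) Every law with a density that satisfies the first-order conditions has a realization.*

*(c) Every positive histogram that satisfies the first-order conditions is realized by a positive histogram.*

*(d) Every additively faithful law with a density has a realization.*

*(e) Every additively faithful positive histogram with at most eight bins per axis has a realization.*

The obvious candidate for a realization is the *refitted network* $\prod_vP(dx^v\mid x^{\mathrm{pa}(v)})$. The graphs on which it always succeeds are also the answer in the discrete case.

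**Theorem 13** *For a DAG $\mathsf G$, the following are equivalent.*

*(a) $\mathsf G$ is saturated.*

*(b) Every law that satisfies the first-order conditions is realized by its refitted network.*

*(c) Every strictly positive, additively faithful law with at most eight values per coordinate has a realization.*

Some sparse graphs place no restriction at all on the bivariate margins of a density.

**Corollary 14** *Suppose that $1\to2$ in $\mathsf G$ and that every $v\ge3$ has at least two parents. Then every law with a density has a realization on $\mathsf G$. Moreover, for every DAG $\mathsf H$ on the same vertices, some positive histogram is Markov with respect to $\mathsf G$ and additively faithful with respect to $\mathsf H$.*

In particular, every DAG is the AFDAG of a second-order Markov chain with a positive density.

## 6. Concluding remarks

When an AFDAG is seeded and the data have a density, no population statistic based on pairs of variables can contradict its causal interpretation. When the AFDAG is not seeded, that interpretation has consequences for pairs that the ACI relations do not guarantee. These can be checked without leaving the bivariate margins; see (4) and (5) below.

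A realization shows that a causal interpretation is possible. Corollary 14 shows that it need not be the correct one. We do not claim that our realizations are faithful in the ordinary sense, and those obtained from Theorem 5 are singular. We leave open whether, on a seeded DAG, a smooth positive density satisfying the first-order conditions always has a realization with a smooth density.

## Appendix: Proofs

We use the standard fact that d-separation satisfies decomposition, weak union and contraction (Pearl, 1988).

**Proof of Lemma 3:** Part (a) holds because $\mathrm{src}(v)$ is the union of the source sets of its parents, whenever it has any.

We prove (b) and (c) by induction on the newly accepted vertex $v$. Under (R0), $v$ is d-separated from all its predecessors by the empty set, and both claims follow. Otherwise let $K$ be the block containing $v$, and put $K^-=K\setminus\{v\}\supseteq\mathrm{pa}(v)$. Let $M$ be an old piece, other than the block enlarged by (R3). We claim that there are $c\in K^-$ and $c'\in M$ with

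$$K^-\perp M\mid c,\qquad K^-\perp M\mid c'.\tag{3}$$

Under (R1) and (R3), $K^-$ is an old piece. Then (3) is the induction hypothesis, or is vacuous if $M=K^-$ is a single vertex.

Under (R2), $K^-=\{a,b\}$. By (a) and the condition in (R2), one of these vertices, say $b$, is unrelated to all of $M$. It is also unrelated to $a$. So the empty set d-separates $b$ from $M\cup\{a\}$, and weak union shows that $c=a$ works. If $a\in M$, take $c'=a$ too. Otherwise choose $c'\in M$ with $a\perp M\mid c'$. Since $\{a,c'\}$ d-separates $b$ from $M\setminus\{c'\}$, contraction gives (3).

Now $\mathrm{pa}(v)$ d-separates $v$ from its other predecessors. By weak union and contraction, (3) remains true with $K$ in place of $K^-$. This gives (b) for the pairs $(K,M)$, $(M,K)$ and $(M,\{v\})$. For the remaining new pairs, $c=v$ works vacuously. For (c), take $M=\{i\}$ with $i\notin K$, and note that $c\in K^-$ differs from both $i$ and $v$. □

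**Proof of Lemma 4:** The vertex $v$ has at least two parents, and they do not all lie in one block. If two related parents share no block, Lemma 3(c) gives (O1). Assume from now on that any two related parents share a block.

Suppose $v$ has at least three parents. If distinct parents $a,b,c$ satisfy $a,c\in L$ and $b,c\in M$ for different blocks $L,M$, then Lemma 3(b) gives (O2). This configuration occurs if every two parents share a block: take $L$ containing two of them, and $b\notin L$.

Otherwise some parents $a,b$ share no block, and hence are unrelated. Let $c$ be a third parent. If $c$ is related to both, we again have the configuration above. If $c$ is unrelated to, say, $a$, then the empty set d-separates $a$ from $\{b,c\}$, and (O2) follows.

Finally, suppose $\mathrm{pa}(v)=\{a,b\}$. Then $a,b$ are unrelated. Since (R2) fails, there is a first vertex $u<v$ related to both. It is not parentless, because $\mathrm{src}(a)$ and $\mathrm{src}(b)$ are disjoint. By its minimality and Lemma 3(a), it was accepted by neither (R1) nor (R3). So it has exactly two parents $s,t$, and they are unrelated.

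By minimality, neither $s$ nor $t$ is related to both $a$ and $b$. We may thus label them so that $s$ is related to $a$ but not $b$, and $t$ to $b$ but not $a$. Since $s,t$ share a block, $\{s,t\}\ne\{a,b\}$. After exchanging the pairs $(s,a)$ and $(t,b)$ if necessary, $t\ne b$. □

**Proof of Theorem 5:** After a coordinatewise logistic transformation, $P$ lives on $[0,1]^n$. Let $\mathscr D$ be the set of absolutely continuous laws with the bivariate margins of $P$, and let $\mathscr K$ be its weak closure. Then $\mathscr K$ is a nonempty compact metrizable space, and all its members have these margins. For distinct $a,b,v$, put

$$e_{abv}(Q)=\inf_gE_Q|X^v-g(X^a,X^b)|,$$

where $g$ ranges over Borel functions with values in $[0,1]$. Continuous $g$ give the same infimum, so $\{e_{abv}<\epsilon\}$ is open in $\mathscr K$.

We show below that this set is dense. Baire's theorem then gives a $Q\in\mathscr K$ at which every $e_{abv}$ vanishes. The integrable functions of $(X^a,X^b)$ form a closed subspace of $L_1(Q)$, so this $Q$ proves the theorem.

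*Extracting independent digits.* Fix $Q\in\mathscr D$ with density $f$, and an integer $N>2/\epsilon$. For an integer $K\ge1$ and $i\in\{a,b\}$, write $x^i\in[0,1)$ uniquely as

$$x^i=y^i+\frac{z^i}{KN},\qquad z^i\in\{0,\dots,N-1\},\quad y^i\in\bigcup_{j=0}^{K-1}\Big[\frac jK,\frac jK+\frac1{KN}\Big).$$

Put $y^i=x^i$ for the other coordinates. Let $f_K(x)$ be the minimum of $f$ over the $N^2$ points that have the same $y$ as $x$. Then $\|f-f_K\|_1$ is at most a sum of $(2N-1)^2$ terms $\|f-f(\cdot+h)\|_1$ with $\|h\|_\infty<1/K$. Translation is continuous in $L_1$, so $m_K=\int f_K\to1$. Under the law $Q^0$ with density $f_K/m_K$, the pair $(Z^a,Z^b)$ is uniform and independent of $Y$.

*Encoding.* Under $Q^0$, let $F$ and $q$ be the conditional distribution and quantile functions of $Y^v$ given $(Y^a,Y^b)$. Since $Y$ has a density, $U=F(Y^v\mid Y^a,Y^b)$ is uniform and independent of $(Y^a,Y^b)$, and $Y^v=q(U\mid Y^a,Y^b)$ almost surely. Put $M=\lfloor NU\rfloor$. Replace $Z^b$ by $M-Z^a$ modulo $N$, and call the resulting law $Q^1$. Then $Q^1\le NQ^0$, so $Q^1$ has a density.

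Under $Q^1$, each of $Z^a,Z^b$ separately is uniform and independent of $Y$. Hence all bivariate margins other than that of $(a,b)$ are unchanged. That margin is also unchanged, because $(Z^a,M)$ is uniform and independent of $(Y^a,Y^b)$.

Under $Q^1$, the pair $(X^a,X^b)$ determines $M$. Since $q$ is monotone with values in $[0,1]$,

$$E_{Q^1}\big|X^v-q(M/N\mid Y^a,Y^b)\big|\le1/N.$$

*Conclusion.* The law $Q_K=(Q-m_KQ^0)+m_KQ^1$ belongs to $\mathscr D$, and

$$e_{abv}(Q_K)\le1-m_K+1/N<\epsilon$$

for large $K$. It is obtained from $Q$ by moving mass a distance at most $1/K$, so $Q_K\to Q$ weakly. Since $\mathscr D$ is dense in $\mathscr K$, so is $\{e_{abv}<\epsilon\}$. □

**Proof of Lemma 6:** Call $((C^i,Z^i))_{i\le n}$ a *padding* of a finitely valued vector $C$ if:

- each $Z^i$ is uniform on a finite set and independent of $C$;
- for $i\ne j$, the pair $(Z^i,Z^j)$ is uniform and independent of $(C^i,C^j)$.

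A padding of a padding is a padding. Let $C$ be the vector of bin labels under $P$. It suffices to find a padding with a strictly positive law and the required CIs. Using $Z^i$ to select among equal subintervals of the bin $C^i$ then preserves the bivariate densities.

We use induction on $n$, the case $n\le2$ being trivial. Write $a=a_n$ and $b=b_n$, and fix $0<\eta<\min P(c^n\mid c^{<n})$. For each $(c^a,c^b)$ write

$$P(C^n=\cdot\mid c^a,c^b)=(1-\eta)\mu+\eta\nu,$$

where $\mu,\nu$ are strictly positive probability vectors and $\mu$ is rational. Any rational probability vector $\mu$ sufficiently close to the left side will do. Let $N$ be a common denominator of all these vectors $\mu$. Choose a map $g$ on $\mathbb Z_N$, depending on $(c^a,c^b)$, that sends the uniform law to $\mu$. The probability vector

$$\mu'(\cdot\mid c^{<n})=\frac{P(C^n=\cdot\mid c^{<n})-\eta\nu}{1-\eta}$$

is strictly positive, and its conditional mean given $(c^a,c^b)$ is $\mu$.

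Given $C^{<n}$, draw $M=m\in\mathbb Z_N$ with probability

$$\frac{\mu'(g(m)\mid C^{<n})}{N\mu(g(m))}.$$

Then $M$ is uniform and independent of $(C^a,C^b)$, and $g(M)$ has conditional law $\mu'$. Draw $Z^a$ independently and uniformly from $\mathbb Z_N$, and put $Z^b=M-Z^a$. Finally, draw $C^n$ from $(1-\eta)\delta_{g(Z^a+Z^b)}+\eta\nu$.

This restores the original law of $C$. With the other $Z^i$ constant, we have obtained a padding $C'$. Its first $n-1$ coordinates have a strictly positive law. Its last coordinate is drawn from a strictly positive kernel that depends only on coordinates $a$ and $b$.

Pad the first $n-1$ coordinates by induction, and draw the last from the same kernel. Each new digit is independent of the first $n-1$ coordinates of $C'$, and hence of all of $C'$. The result is a padding of $C'$ with the required properties. □

**Proof of Proposition 7:** The resulting law $Q$ is Markov by construction. We first show by induction that each processed vertex has its $P$-margin, and that the processed part of each opened block $L$ is distributed as under $Q_L$. This is immediate for (R0) and (R1). Under (R2), the two parents are unrelated. They are therefore independent under both $P$ and $Q$, so the seed has the correct law. Adding a non-seed member preserves the claim by the assumption on $Q_L$.

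Consequently, $P$ and $Q$ agree on pairs that share a block. They also agree on unrelated pairs, which are independent under both. For related pairs $i,j$, we use induction on the length of a shortest trek. If $i,j$ share no block, Lemma 3(c) gives $i\perp j\mid c$, and $c$ must be an interior vertex of that trek. By induction, the margins of $(i,c)$ and $(c,j)$ agree. Equation (1) holds under both laws, so the margins of $(i,j)$ agree. □

**Proof of Lemma 8:** Choose a basis of each $\mathscr H_v$. Replace these bases by centered, jointly Gaussian vectors with the same covariances. The hypothesis makes the Gaussian vectors Markov with respect to $\mathsf G$. Each d-separation therefore gives a zero partial covariance matrix, which is the required ACI. □

**Proof of Lemma 9:** Almost every linear Gaussian model on $\mathsf G$ has exactly those zero partial correlations that d-separation prescribes (Spirtes, Glymour, and Scheines, 2000, Theorem 3.2). Taking small coefficients gives such correlation matrices $r$ arbitrarily close to the identity. For $r$ close enough, (2) is positive.

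In both versions, $C^i$ and $D^i$ are independent. The density of $(X^i,X^j)$ relative to the product of its margins is

$$k^0_{ij}(C^i,C^j)+r_{ij}\phi(D^i)\phi(D^j),$$

where $k^0_{ij}$ is the corresponding density under $P^0$. This gives the assertion about conditional expectations. Summing (2) over $d$ gives the law of $C$.

Decompose $\mathscr H_i$ orthogonally into the centered functions of $C^i$, the multiples of $\phi(D^i)$, and a remainder. By the displayed density, components of different types are orthogonal across vertices, and so are the remainders at different vertices. Hence an ACI holds if and only if it holds under $P^0$ and the corresponding partial correlation of $r$ vanishes. This happens exactly for the d-separations. □

**Proof of Proposition 10:** For each case of Lemma 4 we construct a strictly positive, additively Markov law $P^0$, with all unmentioned coordinates constant. We then apply Lemma 9 with $\lambda$ uniform, so that $|\phi|=1$. We suppose that $Q$ realizes either version of the resulting law, and derive a contradiction.

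We use the following densities, of the type introduced by Sarmanov (1966). Given vertex-disjoint treks, place independent two-valued variables $C^k$ with mean zero and variance one on their vertices. Reweight their joint law by

$$1+\sum\theta^{d(k,l)}C^kC^l.$$

The sum runs over unordered pairs of distinct vertices on the same trek, $d$ is distance along that trek, and $\theta>0$ is small enough for positivity. Call the result a *trek law*.

Its univariate margins are unchanged. Its correlations are $\theta^{d(k,l)}$ within a trek and zero between treks. Every product of three or more distinct variables has mean zero, since some factor is absent from each term of the weight.

If $k$ has parent $k'$ on its trek, then $C^k-\theta C^{k'}$ is orthogonal to all trek variables except those at $k$ and its descendants. If $k$ has no such parent, all other vertices of its trek descend from it. Thus a trek law satisfies the hypothesis of Lemma 8.

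A *noisy copy* of a sign is that sign flipped independently with probability $\eta>0$.

*Case (O1).* Take a trek from $a$ to $b$. It contains $c$ in its interior, and all its vertices precede $v$. Use the trek law with fair signs, except that $C^c$ equals $2$ with probability $1/5$ and $-1/2$ otherwise. Then $E(C^c)^3=3/2$. Let $C^v=(T_1,T_2)$ consist of noisy copies of $C^a$ and $C^b$.

The residuals $T_1-(1-2\eta)C^a$ and $T_2-(1-2\eta)C^b$ are orthogonal to all earlier variables. Also $E[T_1T_2C^k]=0$ for every $k$ on the trek. So Lemma 8 applies.

The bivariate margins give $E_Q|T_1T_2-C^aC^b|\le4\eta$. Since $X^a\perp\!\!\!\perp X^b\mid X^c$ under $Q$,

$$\Big|E[T_1T_2C^c]-E\big[C^c\,E(C^a\mid X^c)\,E(C^b\mid X^c)\big]\Big|\le4\eta\max|C^c|.\tag{4}$$

Both expectations on the left are determined by bivariate margins. They equal $0$ and $\frac32\theta^{d(a,b)}$, so (4) fails for small $\eta$.

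*Case (O2).* Give the signs $C^a,C^b,C^c$ the density $1+\frac12C^aC^bC^c$ relative to the uniform law, and define $C^v$ as before. The three signs are pairwise independent and all belong to parents of $v$, so Lemma 8 applies. Inequality (4) must again hold. Its two expectations are now $(1-2\eta)^2/2$ and $0$, which is impossible for small $\eta$.

*Case (O3).* Choose a trek from $s$ to $a$, consisting of one vertex if $s=a$, and a trek from $t$ to $b$. They are disjoint, because $\{s,a\}$ and $\{t,b\}$ are unrelated. For the same reason, $u$ is an ancestor of neither $a$ nor $b$. So both treks avoid $u$ and $v$.

Extend the first trek to $u\leftarrow s\cdots a\to v$. Take the trek law with fair signs on this extended trek and on the second trek, and call the signs at $u$ and $v$ respectively $T_1$ and $T_1'$. Let $T_2,T_2'$ be noisy copies of $C^t,C^b$. Put

$$C^u=(T_1,T_2),\quad C^v=(T_1',T_2'),\quad F=T_1T_2,\quad F'=T_1'T_2'.$$

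The signs $T_2,T_2'$ extend the second trek to $u$ and $v$, and correlations still multiply along it. The products $F,F'$ have mean zero. They are orthogonal to every single sign, because the law is invariant under flipping all signs. Moreover,

$$E[FF']=(1-2\eta)^2E[T_1C^tT_1'C^b]=0,$$

since $t\ne b$. Hence Lemma 8 applies.

Now work under $Q$. Write $\langle A,B\rangle=E[E(A\mid X^s)\,E(B\mid X^a)]$. The Markov property at $v$, and then at $u$, gives

$$E[FF']=E\big[E(F\mid X^s,X^t)\,E(F'\mid X^a,X^b)\big].$$

The pair $(X^t,X^b)$ is independent of $(X^s,X^a)$. Relative to the product of its margins, it has density $1+\kappa C^tC^b+r_{tb}\phi(D^t)\phi(D^b)$, where $\kappa=\theta^{d(t,b)}$. Integrating over this pair yields

$$\big|E[FF']-\langle F,F'\rangle-\kappa\langle FC^t,F'C^b\rangle\big|\le|r_{tb}|.\tag{5}$$

The bivariate margins give $E[FF']=0$ and $E(F\mid X^s)=0$, so the first two terms vanish. They also give $E|FC^t-T_1|=E|F'C^b-T_1'|=2\eta$. Therefore

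$$\langle FC^t,F'C^b\rangle\ge\langle T_1,T_1'\rangle-4\eta=\theta^{d(s,a)+2}-4\eta.$$

Choosing $\eta$ small, and then $r$ close to the identity, contradicts (5).

In every case $C^i$ has at most four values, so $(C^i,D^i)$ has at most eight. □

**Proof of Proposition 11:** Let $v$ be the first vertex accepted by (R3) with $\mathrm{pa}(v)\ne L$. Choose parents $a<b$ of $v$, and $u\in L\setminus\mathrm{pa}(v)$. By the choice of $v$, the last of $u,a,b$ is a child of the other two. Define a law $\mu$ for bits $(U,A,B)$ at these vertices as follows.

- If $u$ is last, let $A,B$ be independent and fair, with $\mu(U=1\mid A,B)=AB/2$. The least-squares affine fit of $U$ on $(A,B)$ is $(2A+2B-1)/8$.
- If $b$ is last, let $U,A$ be independent and fair, with $\mu(B=0\mid U,A)=U(1-A/2)$. The fit is $(13+3A-12B)/14$.

Let $\alpha=\mu(U=1\mid A=B=1)$, and let $\beta$ be the fitted value at $A=B=1$. Then $(\alpha,\beta)$ is $(1/2,3/8)$ or $(1/3,2/7)$, so $\alpha\ne\beta$.

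The law $\mu$ is determined by its bivariate margins. Indeed, two laws on $\{0,1\}^3$ with equal bivariate margins differ by a multiple of $(-1)^{x^1+x^2+x^3}$. In each case one bivariate margin of $\mu$ has an empty cell, which forces that multiple to vanish.

Let $\mu_\eta$ be the mixture of $\mu$ and the product of its univariate margins, with weights $1-\eta$ and $\eta$. It is strictly positive, and the bits at the first two vertices remain independent. Its fitted value $\beta_\eta$ at $A=B=1$ tends to $\beta$ as $\eta\to0$. Put

$$\nu_\eta=(1-\eta)\,\mathrm{Bernoulli}(\beta_\eta)\otimes\delta_1\otimes\delta_1+\eta\mu_\eta.$$

Add a bit $W$ at $v$ by setting

$$P^0_\eta(\cdot,W=1)=\nu_\eta/16,\qquad P^0_\eta(\cdot,W=0)=\mu_\eta-\nu_\eta/16,$$

and keep all other coordinates constant. This law is strictly positive for small $\eta>0$, because $\mu$ gives mass at least $1/8$ to each point with $A=B=1$.

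The least-squares residual of $U$ on $(A,B)$ under $\mu_\eta$ has mean zero under $\nu_\eta$, so it is orthogonal to $W$. Equivalently, the residual of $W$ on $(A,B)$ is orthogonal to $U$. Thus Lemma 8 applies.

Apply Lemma 9 with $\lambda=\mathrm{Bernoulli}(\eta)$, and suppose that the resulting laws have realizations for all small $\eta$. These realizations live on a fixed finite set, where the Markov property is a system of polynomial equations. As $\eta\to0$, a subsequence therefore converges to a Markov law $Q$.

Under $Q$, everything except $U,A,B,W$ is constant, so $W\perp\!\!\!\perp U\mid(A,B)$. The bivariate margins force $(U,A,B)$ to have law $\mu$, and force $A=B=1$ whenever $W=1$. Hence $Q(U=1\mid W=1)=\alpha$. But the margin of $(U,W)$ gives the value $\beta$, a contradiction. □

**Proof of Theorem 12:** Assume (a). Applying Theorem 5 to each block, and then Proposition 7, gives (b). For (c), use Lemma 6 instead, choosing two parents of each non-seed member. All conditional densities in Proposition 7 are then positive and constant on the cells of a common grid. Clearly (b) implies (d), and each of (c) and (d) implies (e). Proposition 10 shows that (e) implies (a). □

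**Proof of Theorem 13:** In a saturated DAG, the parents of a non-seed member are all the earlier members of its block. So Proposition 7 applies with $Q_L=P_L$, and it produces the refitted network. Thus (a) implies (b), which implies (c). Propositions 10 and 11 show that (c) implies (a). □

**Proof of Corollary 14:** The law given by Theorem 5 is Markov with respect to $\mathsf G$. For the second assertion, apply Lemma 9 to $\mathsf H$ with $C$ constant. This gives a positive histogram that is additively faithful with respect to $\mathsf H$. Lemma 6 replaces it by a positive histogram that is Markov with respect to $\mathsf G$ and has the same bivariate margins, and hence the same ACIs. □
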